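\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\NC}{\mathcal{N}_{\mathcal{C}}}
\newcommand{\bv}{\bm{v}}
\newcommand{\by}{\bm{y}}
\newcommand{\bw}{\bm{w}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\begin{document}

\title{A Short Convergence Proof for Proximal Reweighted Log-sum Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task selection for energy-efficient edge inference leads to the minimization of a group log-sum function over a convex set. Yang, Hua, Shi, Wang, Zhang and Letaief solve this problem by a proximal iteratively reweighted algorithm. Their main theorem states that the iterates are bounded and that every cluster point is stationary. In this paper, we give a short proof of that theorem. A scalar Taylor estimate eliminates the weights and leaves one inequality between objective values. Letting the iterates approach a cluster point turns this inequality into the definition of stationarity. No limit of weights, subproblems or subgradients is taken, the steps are not required to vanish, and the nonsmooth objective is never differentiated. The same inequality gives the ergodic $O(1/t)$ rate with the original constant. We also reduce that constant, and show that the conclusions hold without the proximal term.
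\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} several base stations execute the same inference task, they can transmit the result cooperatively and save transmit power. Each additional copy of the task, however, costs computation power. Yang \emph{et al.}~\cite{yang} balance these costs through group sparse beamforming: a base station skips a task exactly when the corresponding block of the beamformer is zero. To find a sparse beamformer, they minimize a log-sum function of the block norms by a proximal iteratively reweighted algorithm.

Their main result~\cite[Theorem~2]{yang} is the global convergence of this algorithm, in the sense that the iterates are bounded and all cluster points are stationary. Its proof shows that the model reduction vanishes, argues by contradiction that a cluster point solves the limiting subproblem, and then transfers optimality from that subproblem to the objective by a nonsmooth chain rule.

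In this paper, we eliminate the subproblem \emph{before} taking a limit, which makes all three steps unnecessary. The contributions are as follows.
\begin{itemize}
\item[1.] We prove~\cite[Theorem~2]{yang} from a single inequality between objective values (Lemma~\ref{lem:key} and Theorem~\ref{thm:main}). Beyond elementary calculus, the only result quoted is the textbook optimality condition for convex programs.
\item[2.] We deduce the ergodic rate~\cite[Theorem~3]{yang} from the same inequality, with the same constant and without a dual problem (Theorem~\ref{thm:rate}).
\item[3.] As a supplement, we obtain a smaller constant, which stays finite when the proximal parameter is zero (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Related Works}
Reweighted $\ell_1$ minimization of the log-sum function was popularized in~\cite{candes}. A common analysis, used for example in~\cite{lu,yupong}, proves sufficient decrease, deduces that the steps vanish, and passes to the limit in the optimality conditions of the subproblems. Group penalties under general convex constraints were treated with Fr\'echet subdifferential calculus in~\cite{wang}. The shortest earlier argument that we know is that of Razaviyayn, Hong and Luo for successive upper-bound minimization~\cite[Theorem~1]{rhl}. We borrow its idea of using monotonicity to bound the value at a cluster point by the value at every iterate.

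The inequality in Lemma~\ref{lem:key} is of a known type. It appears in Nesterov's analysis of composite gradient methods~\cite{nesterov} and, for surrogates with smooth error, in Mairal's~\cite[Lemma~2.1]{mairal}. Mairal uses it to obtain rates for convex objectives, whereas his nonconvex analysis goes through gradients of the error. Drusvyatskiy, Ioffe and Lewis~\cite{dil} allow nonsmooth errors, and derive stationarity from vanishing steps and Ekeland's principle. It is also well known that adding a quadratic makes a logarithmic group penalty convex~\cite{chen}. We claim none of these ingredients. Our contribution is the shorter route through them, which is compared with the earlier ones in Section~\ref{sec:compare}.

As for rates, Theorem~\ref{thm:rate} uses the standard telescoping argument; see~\cite{lu}, and~\cite{gratton} for a recent short treatment of smooth difference-of-convex problems. Proposition~\ref{prop:sharp} keeps the concavity remainder, as in~\cite{ghilli}, and bounds it below by a squared change of slope, as in the proof of~\cite[Proposition~2.1]{mairal}.

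\subsection{Organization}
Section~\ref{sec:model} recalls the problem and the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices, and Appendices~\ref{app:key} and~\ref{app:main} form the entire proof of the main theorem.

\subsection{Notation}
We regard $\mathbb{C}^n$ as a real Euclidean space with inner product $\langle\bm{x},\by\rangle=\mathfrak{R}(\bm{x}^{\sf H}\by)$ and norm $\|\cdot\|$. The subdifferential of a convex function $h$ is $\partial h$. The function $\delta_{\cC}$ equals $0$ on $\cC$ and $+\infty$ elsewhere. The normal cone to a convex set $\cC$ at $\bv\in\cC$ is
\[
\NC(\bv)=\{\bm{u}\mid\langle\bm{u},\by-\bv\rangle\le0\ \text{for all }\by\in\cC\}.
\]
For scalars $w_j$ and blocks $\bm{x}_j$, the vector $\bw\odot\bm{x}$ has blocks $w_j\bm{x}_j$.

\section{System Model and Problem Formulation}\label{sec:model}
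\subsection{Log-sum Function Minimization}
Consider $N$ base stations with $L$ antennas each, serving $K$ users. The beamformer $\bv\in\mathbb{C}^{LNK}$ has one block $\bv_j\in\mathbb{C}^L$ for each station--user pair $j=(n,k)$. In~\cite{yang}, power budgets and second-order cone constraints on the quality of service define a closed convex feasible set. We allow $\cC$ to be any nonempty closed convex set. Given $p>0$ and $\rho_j>0$, the problem is
\begin{equation}\label{eq:problem}
\min_{\bv\in\cC}\ \Omega(\bv):=\sum_j f_j(\|\bv_j\|),\quad f_j(s):=\rho_j\log(1+ps).
\end{equation}
Write $J:=\Omega+\delta_{\cC}$ and $\kappa:=\max_j\rho_j$. Since $f_j'(s)=\rho_jp/(1+ps)$ and $f_j''(s)=-\rho_jp^2/(1+ps)^2$, we have
\begin{equation}\label{eq:curv}
f_j'>0,\qquad -\kappa p^2\le f_j''\le0\qquad\text{on }[0,\infty).
\end{equation}

\subsection{The Proximal Iteratively Reweighted Algorithm}
Fix $\beta\ge0$; the setting of~\cite{yang} is $\beta>0$. Starting from $\bv^{[0]}\in\cC$ and $\bw^{[0]}=\bm{1}$, the algorithm~\cite[Algorithm~1]{yang} computes, for $i=0,1,\dots$,
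\begin{equation}\label{eq:alg}
\bv^{[i+1]}\in\argmin_{\by\in\cC}G_i(\by),\qquad
w_j^{[i+1]}=f_j'(\|\bv_j^{[i+1]}\|),
\end{equation}
where
\[
G_i(\by):=\sum_jw_j^{[i]}\|\by_j\|+\frac{\beta}{2}\|\by-\bv^{[i]}\|^2 .
\]
A minimizer exists because $G_i$ is continuous and coercive. If there are several, any one may be chosen. The initial weights need not equal $f_j'(\|\bv_j^{[0]}\|)$, so our estimates start at $i=1$; see Remark~\ref{rem:init}. Throughout,
\[
M:=\beta+\kappa p^2 .
\]

\section{Global Convergence Analysis}\label{sec:analysis}
We first recall the optimality condition and state the main theorem. We then bound the optimality residual, and finally compare our proof with the existing ones.

\subsection{First-order Necessary Optimality Condition}
\begin{definition}[Fr\'echet subdifferential]\label{def:frechet}
Let $h$ be finite at $\bv$. Then $\bm{g}\in\partial_Fh(\bv)$ means that
\[
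h(\by)\ge h(\bv)+\langle\bm{g},\by-\bv\rangle-o(\|\by-\bv\|)\quad\text{as }\by\to\bv .
\]
\end{definition}

The first-order necessary optimality condition for~\eqref{eq:problem} in~\cite{yang} is
\begin{equation}\label{eq:opt}
\bm{0}\in\partial_F\Omega(\bv)+\NC(\bv).
\end{equation}
That paper also writes $\partial_FJ(\bv)$ for the right-hand side. We prove both~\eqref{eq:opt} and the inclusion $\bm{0}\in\partial_FJ(\bv)$ in the sense of Definition~\ref{def:frechet}. For the former we use the following standard fact.

\begin{proposition}[{\cite[Theorems~23.8 and~27.4]{rock}}]\label{prop:convex}
Let $h_1,\dots,h_q$ be finite convex functions on a Euclidean space. If $\bv$ minimizes $\sum_lh_l$ over a convex set $\cC$, then there are $\bm{g}_l\in\partial h_l(\bv)$ with $-\sum_l\bm{g}_l\in\NC(\bv)$.
\end{proposition}

The next lemma compares the new iterate with an arbitrary feasible point. The weights do not appear in it.

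\begin{lemma}\label{lem:key}
For all $i\ge1$ and $\by\in\cC$,
\begin{equation}\label{eq:key}
\Omega(\bv^{[i+1]})+\frac{\beta}{2}\|\bv^{[i+1]}-\bv^{[i]}\|^2
\le\Omega(\by)+\frac{M}{2}\|\by-\bv^{[i]}\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:key}.
\end{IEEEproof}

This gives the main theorem, which contains~\cite[Theorem~2]{yang}.

\begin{theorem}\label{thm:main}
Let $\{\bv^{[i]}\}$ be generated by~\eqref{eq:alg} from any $\bv^{[0]}\in\cC$. Then the sequence is bounded. Every cluster point $\bv^*$ lies in $\cC$ and satisfies
\begin{equation}\label{eq:prox}
\Omega(\bv^*)\le\Omega(\by)+\frac{M}{2}\|\by-\bv^*\|^2\quad\text{for all }\by\in\cC.
\end{equation}
Moreover, $\bm{0}\in\partial_FJ(\bv^*)$, and $\bv^*$ satisfies~\eqref{eq:opt}.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\subsection{Ergodic Worst-case Convergence Rate}
Put $\bm{d}^{[i]}:=\bv^{[i+1]}-\bv^{[i]}$. Proposition~\ref{prop:convex}, applied to the subproblem in~\eqref{eq:alg}, gives
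\begin{equation}\label{eq:subopt}
\beta\bm{d}^{[i]}+\bw^{[i]}\odot\bm{x}^{[i+1]}+\bm{u}^{[i+1]}=\bm{0}.
\end{equation}
Here $\bm{u}^{[i+1]}\in\NC(\bv^{[i+1]})$, and $\bm{x}_j^{[i+1]}$ is a subgradient of the norm at $\bv_j^{[i+1]}$, so that $\|\bm{x}_j^{[i+1]}\|\le1$. For any such choice of multipliers, the optimality residual of~\cite{yang} is
\begin{equation}\label{eq:res}
\bm{r}^{[i+1]}:=\bw^{[i+1]}\odot\bm{x}^{[i+1]}+\bm{u}^{[i+1]}.
\end{equation}
The following theorem contains~\cite[Theorem~3]{yang}.

\begin{theorem}\label{thm:rate}
Let $\beta>0$ and $D=2M^2/\beta$, and let $\bv^*$ be a cluster point. For every $t\ge1$,
\begin{equation}\label{eq:rate}
\begin{aligned}
\min_{1\le i\le t}\|\bm{r}^{[i+1]}\|^2
&\le\frac1t\sum_{i=1}^t\|\bm{r}^{[i+1]}\|^2\\
&\le\frac{D}{t}\bigl(\Omega(\bv^{[1]})-\Omega(\bv^*)\bigr).
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:rate}.
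\end{IEEEproof}

The constant $2M^2/\beta=2\beta+4\kappa p^2+2\kappa^2p^4/\beta$ is the one obtained in~\cite{yang}. It can be reduced with a little more work.

\begin{proposition}\label{prop:sharp}
For every $\beta\ge0$, the bound~\eqref{eq:rate} holds with $D=\beta+2\kappa p^2$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}.
\end{IEEEproof}

The simulations in~\cite{yang} use $p=100$, $\beta=0.1$ and $\kappa=\sqrt{1.8}$. For these values, $D$ falls from about $3.6\times10^9$ to about $2.7\times10^4$.

\begin{remark}\label{rem:init}
The proofs in~\cite{yang} treat $w_j^{[0]}$ as equal to $f_j'(\|\bv_j^{[0]}\|)$. With that initialization our estimates also hold for $i=0$. Then~\eqref{eq:rate} holds over $0\le i\le t-1$ with $\bv^{[0]}$ in place of $\bv^{[1]}$, which recovers the explicit bound given there.

With unit initial weights, the first step must be excluded. Take two scalar blocks, $p=1$, $\beta=0.1$, $(\rho_1,\rho_2)=(1,2)$, and
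\[
\cC=\{\bv\mid |v_1|\le2,\ |v_2|\le2,\ \mathfrak{R}(v_1+2v_2)\ge2\}.
\]
From $\bv^{[0]}=(2,0)$ the algorithm moves to $\bv^{[1]}=(0,1)$, as~\eqref{eq:subopt} certifies with $\bm{x}^{[1]}=(0.75,1)$ and $\bm{u}^{[1]}=-0.55\,(1,2)$. The objective rises from $\log3$ to $\log4$. This does not affect the statements of~\cite[Theorems~2 and~3]{yang}.
\end{remark}

\subsection{Comparison with Existing Proofs}\label{sec:compare}
Each of the following arguments starts, as ours does, from an upper model of $\Omega$. They differ in what is needed afterwards.
\begin{itemize}
\item \textbf{Limit of optimality conditions}~\cite{lu,yupong}. One proves $\bm{d}^{[i]}\to\bm{0}$, passes to the limit in~\eqref{eq:subopt} using boundedness and closedness of subdifferentials, and identifies the limit through a formula for the subdifferential of $\Omega$.
\item \textbf{Taylor-like models}~\cite{dil}. One proves that the steps or the model reductions vanish, and applies Ekeland's principle to find nearly stationary points close to the iterates. The conclusion concerns the limiting subdifferential and must still be converted into~\eqref{eq:opt}.
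\item \textbf{Limit of subproblems}~\cite{yang,rhl}. One uses the continuity of the model in its base point to show that $\bv^*$ solves the limiting subproblem. One then transfers first-order information from the model to $\Omega$, by matching directional derivatives in~\cite{rhl} and by a chain rule in~\cite{yang}.
\end{itemize}

Our proof of Theorem~\ref{thm:main} contains none of these steps. The Taylor estimate which shows that the model lies above $\Omega$ also bounds the gap between them, and this removes the model from the argument. The resulting inequality~\eqref{eq:prox} gives $\bm{0}\in\partial_FJ(\bv^*)$ by definition. Up to that point, $\cC$ need only be closed. Convexity enters once, to split the inclusion into the form~\eqref{eq:opt} by Proposition~\ref{prop:convex}.

The saving is smallest relative to~\cite{rhl}, whose argument is already short. There it consists of the limiting subproblem and the first-order transfer, that is, the verification and use of hypotheses (A3) and (A4) of that paper. In exchange, we use the scalar bound $f_j''\ge-\kappa p^2$, which the rate analysis in~\cite{yang} uses as well.

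\section{Conclusion}\label{sec:conclusion}
In this paper, we derived the global convergence theorem of~\cite{yang} from one comparison of objective values, obtained by Taylor's theorem in one variable. The same comparison gave the ergodic $O(1/t)$ rate. Keeping the concavity remainder reduced the rate constant and extended the rate to $\beta=0$.

\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
By~\eqref{eq:curv} and Taylor's theorem, for all $a,b\ge0$,
\[
f_j(b)\le f_j(a)+f_j'(a)(b-a)\le f_j(b)+\frac{\kappa p^2}{2}(b-a)^2 .
\]
Take $a=\|\bv_j^{[i]}\|$ and $b=\|\by_j\|$, so that $f_j'(a)=w_j^{[i]}$ and $|b-a|\le\|\by_j-\bv_j^{[i]}\|$. Summing over $j$ and adding the proximal term gives, for every $\by$,
\begin{align*}
\Omega(\by)+\frac{\beta}{2}\|\by-\bv^{[i]}\|^2
&\le G_i(\by)+c_i\\
&\le\Omega(\by)+\frac{M}{2}\|\by-\bv^{[i]}\|^2,
\end{align*}
where $c_i=\Omega(\bv^{[i]})-G_i(\bv^{[i]})$ does not depend on $\by$. Apply the first inequality at $\bv^{[i+1]}$ and the second at $\by\in\cC$. Since $G_i(\bv^{[i+1]})\le G_i(\by)$, we obtain~\eqref{eq:key}.\hfill\IEEEQEDclosed

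\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Taking $\by=\bv^{[i]}$ in~\eqref{eq:key} shows that $\Omega(\bv^{[i]})$ is nonincreasing for $i\ge1$. Since $\Omega(\bv)\to\infty$ as $\|\bv\|\to\infty$, the sequence is bounded.

Let $\bv^*$ be a cluster point; it lies in the closed set $\cC$. By monotonicity, continuity of $\Omega$ and~\eqref{eq:key}, for all $i\ge1$ and $\by\in\cC$,
\[
\Omega(\bv^*)\le\Omega(\bv^{[i+1]})\le\Omega(\by)+\frac{M}{2}\|\by-\bv^{[i]}\|^2 .
\]
Letting $\bv^{[i]}\to\bv^*$ along a subsequence gives~\eqref{eq:prox}. Hence $\bm{0}\in\partial_FJ(\bv^*)$ by Definition~\ref{def:frechet}.

To obtain the form~\eqref{eq:opt}, let $h(\by)$ be the right-hand side of~\eqref{eq:prox}, so that $\bv^*$ minimizes $h$ over $\cC$. Up to an affine term, $h(\by)$ equals
\[
\sum_j\Bigl(f_j(\|\by_j\|)+\frac{M}{2}\|\by_j\|^2\Bigr).
\]
By~\eqref{eq:curv}, each summand is a nondecreasing convex function of $\|\by_j\|$, so $h$ is convex. Proposition~\ref{prop:convex} gives $\bm{g}\in\partial h(\bv^*)$ with $-\bm{g}\in\NC(\bv^*)$. The subgradient inequality for $\bm{g}$ reads
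\[
\Omega(\by)\ge\Omega(\bv^*)+\langle\bm{g},\by-\bv^*\rangle-\frac{M}{2}\|\by-\bv^*\|^2
\]
for all $\by$. Thus $\bm{g}\in\partial_F\Omega(\bv^*)$, which proves~\eqref{eq:opt}.\hfill\IEEEQEDclosed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Let $i\ge1$. Subtracting~\eqref{eq:subopt} from~\eqref{eq:res} gives
\[
\bm{r}^{[i+1]}=(\bw^{[i+1]}-\bw^{[i]})\odot\bm{x}^{[i+1]}-\beta\bm{d}^{[i]} .
\]
We have $\|\bm{x}_j^{[i+1]}\|\le1$, and $|w_j^{[i+1]}-w_j^{[i]}|\le\kappa p^2\|\bm{d}_j^{[i]}\|$ by~\eqref{eq:curv}. Therefore
\begin{equation}\label{eq:resbound}
\|\bm{r}^{[i+1]}\|\le\beta\|\bm{d}^{[i]}\|+\|\bw^{[i+1]}-\bw^{[i]}\|\le M\|\bm{d}^{[i]}\|,
\end{equation}
which reproves~\cite[Lemma~3]{yang}. Combining this with~\eqref{eq:key} at $\by=\bv^{[i]}$, we get
\begin{equation}\label{eq:onestep}
\|\bm{r}^{[i+1]}\|^2\le D\bigl(\Omega(\bv^{[i]})-\Omega(\bv^{[i+1]})\bigr).
\end{equation}
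Sum over $i=1,\dots,t$ and use $\Omega(\bv^{[t+1]})\ge\Omega(\bv^*)$.\hfill\IEEEQEDclosed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Fix $i\ge1$. Put $a_j=\|\bv_j^{[i]}\|$ and $b_j=\|\bv_j^{[i+1]}\|$, and let $I_j$ be the interval between them. Since $f_j'$ is decreasing,
\begin{equation}\label{eq:split}
f_j(a_j)-f_j(b_j)=w_j^{[i]}(a_j-b_j)+\int_{I_j}|f_j'(s)-f_j'(a_j)|\,ds .
\end{equation}
The subgradient inequality for the norm, then~\eqref{eq:subopt}, and then $\bm{u}^{[i+1]}\in\NC(\bv^{[i+1]})$ give
\begin{align*}
\sum_jw_j^{[i]}(a_j-b_j)&\ge-\langle\bw^{[i]}\odot\bm{x}^{[i+1]},\bm{d}^{[i]}\rangle\\
&=\beta\|\bm{d}^{[i]}\|^2+\langle\bm{u}^{[i+1]},\bm{d}^{[i]}\rangle\\
&\ge\beta\|\bm{d}^{[i]}\|^2 .
\end{align*}
By~\eqref{eq:curv}, the integral in~\eqref{eq:split} is at least
\[
\int_{I_j}|f_j'(s)-f_j'(a_j)|\,\frac{|f_j''(s)|}{\kappa p^2}\,ds
=\frac{(w_j^{[i+1]}-w_j^{[i]})^2}{2\kappa p^2}.
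\]
Summing~\eqref{eq:split} over $j$ therefore yields
\[
\Omega(\bv^{[i]})-\Omega(\bv^{[i+1]})\ge\beta\|\bm{d}^{[i]}\|^2+\frac{\|\bw^{[i+1]}-\bw^{[i]}\|^2}{2\kappa p^2}.
\]
The first inequality in~\eqref{eq:resbound} holds for every $\beta\ge0$. Together with the Cauchy--Schwarz inequality, it gives
\[
\frac{\|\bm{r}^{[i+1]}\|^2}{\beta+2\kappa p^2}\le\beta\|\bm{d}^{[i]}\|^2+\frac{\|\bw^{[i+1]}-\bw^{[i]}\|^2}{2\kappa p^2}.
\]
Hence~\eqref{eq:onestep} holds with $D=\beta+2\kappa p^2$, and summation gives~\eqref{eq:rate}.\hfill\IEEEQEDclosed

\end{document}
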